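# Two-machine scheduling problems and a gap theorem for shuffle products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Settling the approximability of the two-machine job shop, we show that J2||C_max is NP-hard to approximate within any constant factor below 2. This is optimal, since every schedule that always keeps one machine busy is a 2-approximation. We also show that, unless P = NP, neither the preemptive two-machine job shop nor P2|prec, p_j∈{1,2}|C_max has a polynomial-time approximation scheme. To this end, we prove gap theorems for shuffle products. In particular, it is NP-hard to distinguish a binary word that is an interleaving of given words from one that is far from all their interleavings. The main tool is a gap-preserving reduction to an alphabet of constant size that runs in polynomial time.

## 1 Introduction

We study how well the following problem and some of its relatives can be approximated.

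**Problem 1.1 (Two-machine job shop, J2||C_max).**

*Input:* A set of jobs, each a sequence of operations. Each operation has a machine in {1,2} and a positive integer processing time.

*Find:* A non-preemptive schedule of minimum makespan in which the operations of each job run in the given order and each machine runs at most one operation at a time.

In terms of resource-constrained project scheduling, this is the case of two resources of capacity one and precedence constraints given by disjoint chains. In J2|pmtn|C_max, operations may be interrupted. In P2|prec|C_max, each job is a single operation that may run on either machine, and the jobs are partially ordered.

Whether job shops and precedence-constrained scheduling on a fixed number of machines have polynomial-time approximation schemes (PTAS) is part of the list of open problems of Schuurman and Woeginger [18]. The classical NP-hardness gaps, 5/4 for job shops [21] and 4/3 for identical machines [13], need an unbounded number of machines. We obtain gaps on two machines, and for Problem 1.1 the best possible one.

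**Hardness results.** We prove the following.

1. For every ε > 0, J2||C_max is NP-hard to approximate within 2 − ε, even with polynomially bounded processing times.
2. J2|pmtn|C_max is NP-hard to approximate within some constant greater than 1.
3. The same holds for P2|prec, p_j∈{1,2}|C_max, even for series-parallel orders. It also holds for P3|chains, p_j=1, size_j∈{1,2}|C_max, where a job may need two machines at once.

On the way, we prove a gap theorem for Binary Shuffle Product, which asks whether a binary word is an interleaving of given words. The results relate to earlier work as follows.

Result (1) is tight: a schedule in which the two machines are never idle together has makespan at most the total work, which is at most twice the optimum. The closest earlier result is due to Mastrolilli and Svensson [15]. They excluded a PTAS for J2||C_max, assuming that NP has no quasi-polynomial-time algorithms.

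Result (2) closes the case left open in [15], where the corresponding preemptive result needs three machines. Bansal, Kimbrel, and Sviridenko [1] gave a 1.45-approximation for two machines.

Result (3) strengthens Ullman's NP-hardness theorem [19]. Unit jobs on a fixed number of identical machines can be scheduled optimally in polynomial time [10, 16]. Levey and Rothvoss [14] asked about (1+ε)-approximations for general processing times, and Kulkarni et al. [12] obtained them, in superpolynomial time, when preemption is allowed. Our route follows van Bevern et al. [3], who reduced Binary Shuffle Product to such scheduling problems to prove W[2]-hardness for the parameter partial order width. Shuffle Product was known to be NP-hard [20] and XNLP-complete parameterized by the number of words [5]. Those reductions give no constant gap.

**Alphabet reduction.** Over a large alphabet, a gap for shuffle products is easy to get. The difficulty in shrinking the alphabet is that the interleaved words are polynomially shorter than the target word. Over a small alphabet, such short words tend to embed almost anywhere. Mastrolilli and Svensson, building on Feige and Scheideler [7], tell jobs apart by the frequencies at which they change machines. Telling polynomially many jobs apart in this way makes their instances quasi-polynomially large.

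We do not replace each letter by a contiguous codeword. Instead, we interleave the copies of many letters, so that the copies of one letter form a Cantor-like set, and we label all copies by a tree of polynomial hash functions. The labels play a role similar to that of synchronization strings [8], but they work for prescribed subsequences of polynomially small density. Afterwards, constantly many frequencies suffice.

**Preliminaries.** Let $[n]:=\{1,\dots,n\}$. Tuples are ordered lexicographically, and $\prod$ denotes concatenation in increasing order of the index. A *family* $S$ is a multiset of words. Its *positions* are those of all its words, and $|S|$ is their number.

A *matching* of families $S$ and $T$ is a sequence of pairs $(p,p')$, where $p$ is a position of $S$ and $p'$ is a position of $T$ with the same letter, such that the positions of each single word occur in strictly increasing order. The *time* of a pair is its index in this sequence. We write $\operatorname{lcs}(S,T)$ for the maximum length of a matching. It is the length of a longest common subsequence of an interleaving of $S$ and an interleaving of $T$.

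We call $(S,T)$ *balanced* if every letter occurs equally often in $S$ and in $T$. For a single word $t$ and balanced $(S,t)$, the word $t$ is in the shuffle product of $S$ if and only if $\operatorname{lcs}(S,t)=|t|$.

**Lemma 1.2.**

(a) Let each position $p$ of $S$ and $T$ have a real interval $I_p$, possibly empty, such that the intervals along each word are disjoint and increasing. Put nonnegative weights on pairs $(p,p')$ with equal letters and $I_p\cap I_{p'}\neq\emptyset$, with total weight at most 1 at each position. Then the sum of all weights is at most $\operatorname{lcs}(S,T)$.

(b) Replace each position of $S$ and $T$ by a block of $W$ letters. A matching of the new families that only joins blocks of positions with equal letters has length at most $W\cdot\operatorname{lcs}(S,T)$.

*Proof.* (a) The bipartite matching polytope is integral. Hence there is a set of disjoint such pairs whose size is at least the sum of the weights. Sorting them by a point of $I_p\cap I_{p'}$ gives a matching.

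(b) Let $I_p$ be the convex hull of the times of the pairs in the block of $p$. Weight $(p,p')$ by the number of pairs between the two blocks divided by $W$, and apply (a). ∎

## 2 Alphabet reduction for shuffle products

This section proves the theorem behind all our results. Section 2.1 constructs the labels and Section 2.2 applies them to instances of the following form.

**Definition 2.1 (layered, synchronous).** Let each letter be a pair of an *address* in $[K]$ and a *payload* in $[b]$. We call $(S,T)$ *$b$-layered* if

- $T$ has at most $b$ words and each word of $S$ has at most $b$ letters,
- each word of $S$ and $T$ is given as a concatenation of at most $b$ *rounds*, and
- within a round, the addresses are non-decreasing and each occurs at most $b$ times.

A matching is *synchronous* if the rounds can be given *dates* from a totally ordered set, strictly increasing along each word, such that every pair joins two rounds of the same date.

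We may assume that all $K$ addresses occur.

**Theorem 2.2.** For all $b\in\mathbb N$ and $\eta>0$, there are an alphabet $\Sigma$ and a polynomial-time algorithm that turns any $b$-layered $(S,T)$ into an integer $F$ and families $(S',T')$ over $\Sigma$ with these properties.

1. Each word is replaced by one word that is $F$ times as long. If $(S,T)$ is balanced, then so is $(S',T')$.
2. If $(S,T)$ has a synchronous matching of length $\mu$, then $\operatorname{lcs}(S',T')\ge F\mu$.
3. $\operatorname{lcs}(S',T')\le F\cdot(\operatorname{lcs}(S,T)+\eta|S|)$.

### 2.1 Labels for sparse subsequences

**Construction 2.3.** Fix a power of two $q\ge16$. Let $N\ge2$ be the smallest power of two with $(qN^2)^N\ge K$, and put
$$B:=qN^2,\qquad M:=B^4,\qquad F:=M^{2N}.$$

A *point* is a sequence $x=(x_1,\dots,x_{2N})$ of *digits*. For $i\le N$, the digit $x_i=(\alpha_i,\varphi_i)$ has an *address part* $\alpha_i\in\{0,\dots,B-1\}$ and a *free part* $\varphi_i\in\{0,\dots,M-1\}$. For $i>N$, it has only a free part $\varphi_i$, from the same range. The first $N$ digits are the *head* of $x$ and the others are its *tail*.

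The *address* of $x$ is $(\alpha_1,\dots,\alpha_N)$, so there are $F$ points with each address. We identify $[K]$, in order, with the first $K$ addresses.

The *dyadic intervals* are $[N]$, its two halves, their halves, and so on. For each dyadic interval $I$, we define a value $\chi_I(x)$. For singletons, let $\chi_{\{i\}}(x):=x_i$. Now let $I$ have halves $I',I''$ and largest element $e$. Put
$$q_I:=q\,(N/|I|)^2,\qquad \rho_I(x):=\varphi_{e+|I|}\bmod q_I .$$
The number $q_I$ is a power of two dividing $M$. Through a fixed bijection, we regard the *seed* $\rho_I(x)$ as an element of the field $\mathbb F_{q_I}$. By a fixed injection, encode the pair $(\chi_{I'}(x),\chi_{I''}(x))$ as a polynomial $P_{I,x}$ over $\mathbb F_{q_I}$ of degree less than 20, and let
$$\chi_I(x):=\bigl(\rho_I(x),\,P_{I,x}(\rho_I(x))\bigr).$$
The *label* of $x$ is $\chi(x):=\chi_{[N]}(x)\in\mathbb F_q^2$.

The injections exist. For $|I|=2$, there are $B^{10}\le(B/4)^{20}=q_I^{20}$ pairs to encode. For $|I|>2$, there are at most $(4q_I)^4\le q_I^{20}$.

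**Observation 2.4.**

(i) For fixed $q$, the number $B^{9N}$ of points is polynomial in $K$. Indeed, if $N>2$, then $B^{N/4}\le(B/4)^{N/2}<K$ by the minimality of $N$.

(ii) Let $e=\max I$. By induction, $\chi_I(x)$ depends only on the first $e+|I|$ digits of $x$, and $P_{I,x}$ only on the first $e+|I|/2$ digits.

The points with one address have density at most $1/K$. Nevertheless, few of them can be matched to points with other heads.

**Lemma 2.5.** Let $x^1<\dots<x^\mu$ be points with the same address. Let $(k_1,y^1)<\dots<(k_\mu,y^\mu)$, where $k_j\in[H]$ and each $y^j$ is a point. Suppose that, for each $j$, the points $x^j$ and $y^j$ have equal labels and different heads. Then $\mu\le60HF/q$.

*Proof.* For an index $j$, let $i\le N$ be the first digit in which $x^j$ and $y^j$ differ. *Charge* $j$ to the smallest dyadic interval $I\ni i$ with $\chi_I(x^j)=\chi_I(y^j)$. It exists because the labels agree, and it is not a singleton. On the half of $I$ containing $i$, the two values differ. Thus:

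(∗) The polynomials $P_{I,x^j}$ and $P_{I,y^j}$ are distinct and agree at $\rho_I(x^j)$.

Fix $I=\{a,\dots,e\}$ and put $c:=e+|I|/2$ and $d:=e+|I|$. Group the indices charged to $I$ by the two prefixes
$$(x^j_1,\dots,x^j_c)\qquad\text{and}\qquad(k_j,y^j_1,\dots,y^j_c).$$
Both are non-decreasing in $j$. So the groups follow one another, and each new group increases at least one prefix.

The first prefix has at most $M^c$ values, since the address of $x^j$ is fixed. The first $a-1$ digits of $y^j$ equal those of $x^j$, so their address parts are fixed too. Hence the second prefix has at most $HM^cB^{c-a+1}$ values. As $c-a+1=3|I|/2$, there are at most
$$2HM^cB^{3|I|/2}$$
groups.

Within a group, both polynomials in (∗) are fixed by Observation 2.4(ii). Therefore the seeds $\rho_I(x^j)$ take fewer than 20 values in the group.

Number the $F$ points with the given address in increasing order, starting at 0. Point number $z$ has seed $\lfloor z/\omega\rfloor\bmod q_I$, where $\omega:=M^{2N-d}$. Among $\lambda$ consecutive points, each seed thus occurs at most $\lambda/q_I+\omega$ times. The points $x^j$ of different groups lie in disjoint ranges of this numbering, whose lengths sum to at most $F$. The number of indices charged to $I$ is therefore at most
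$$\frac{20F}{q_I}+20\omega\cdot2HM^cB^{3|I|/2}
=\frac{20F}{q_I}+40HF\Bigl(\frac{B^3}{M}\Bigr)^{|I|/2}
\le\frac{20F}{q_I}+\frac{40HF}{B}.$$

There are $2^i$ intervals with $q_I=4^iq$, so $\sum_I1/q_I\le2/q$. Moreover, fewer than $N$ intervals are charged, and $N/B\le1/(2q)$. Summing over $I$ gives $\mu\le40F/q+20HF/q\le60HF/q$. ∎

### 2.2 The reduction

**Construction 2.6.** Apply Construction 2.3 with $q\ge60b^3/\eta$, and let $\Sigma:=\mathbb F_q^2\times[b]$. For each position $p$ with letter $(\alpha,\gamma)$ and each point $x$ with address $\alpha$, create a *copy* $(p,x)$ with letter $(\chi(x),\gamma)$. Replace each word by the copies of its positions, sorted by the key
$$(\text{round of }p,\ \text{head of }x,\ p,\ \text{tail of }x).$$

*Proof (of Theorem 2.2).* The construction takes polynomial time by Observation 2.4(i). Property 1 holds since each position has $F$ copies, whose letters depend only on its own letter.

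For property 2, replace each pair $(p,p')$ of a synchronous matching by the $F$ pairs $((p,x),(p',x))$. Sort these by the date of their rounds, then by the head of $x$, then by the time of $(p,p')$, and then by the tail of $x$. On each word, this agrees with the order in Construction 2.6. So we obtain a matching.

For property 3, take any matching of $S'$ and $T'$. Call a pair $((p,x),(p',y))$ *stray* if $x$ and $y$ have different heads.

Fix a position $p$ of $S$, a word $t$ of $T$, and $\kappa\in[b]$. Consider the stray pairs $((p,x),(p',y))$ in which $p'$ belongs to $t$ and is the $\kappa$th position with its address in its round. Along these pairs, both $x$ and $(\text{round of }p',\,y)$ increase strictly. By Lemma 2.5, there are at most $60bF/q$ of them. In total, at most $60b^3F|S|/q\le\eta F|S|$ pairs are stray.

In every other pair, $p$ and $p'$ have the same address and payload. Sort these pairs into $M^N$ classes according to the free parts $(\varphi_1,\dots,\varphi_N)$ of the common head, and fix one class. The copies of a position $p$ with these free parts form a block of $M^N$ letters. Heads with equal free parts are ordered like their addresses, and addresses are non-decreasing within a round. So, in every word, the blocks appear in the order of the original positions.

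By Lemma 1.2(b), the class has at most $M^N\operatorname{lcs}(S,T)$ pairs. All classes together have at most $F\operatorname{lcs}(S,T)$ pairs. ∎

## 3 Binary shuffle products and approximation schemes

Section 3.1 proves the gap theorem for Binary Shuffle Product. Section 3.2 derives results (2) and (3) from it.

### 3.1 A gap for Binary Shuffle Product

**Theorem 3.1.** There is a constant $\gamma>0$ such that, for balanced $(S,t)$ over $\{1,2\}$, it is NP-hard to distinguish $\operatorname{lcs}(S,t)=|t|$ from $\operatorname{lcs}(S,t)\le(1-\gamma)|t|$.

We first allow a larger constant alphabet.

**Lemma 3.2.** The statement of Theorem 3.1 holds over some fixed alphabet $[\sigma]$, with some constant $\gamma_1>0$ in place of $\gamma$.

*Proof.* Consider CNF formulas with three distinct variables per clause and each variable in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$-fraction of the clauses [6].

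Use the $m$ clauses $C$ and the $n$ variables $x$ as addresses, with a single payload. Let
$$t:=\Bigl(\prod_C C^2\Bigr)\Bigl(\prod_x x\Bigr)\Bigl(\prod_C C^3\Bigr)\Bigl(\prod_x x\Bigr).$$
For both literals $\lambda$ of each variable $x$, put the word $s_\lambda:=(\prod_{C\ni\lambda}C)(x)$ into $S$. For each clause $C$, add two one-letter words $C$. The parentheses mark rounds. This instance is balanced and 6-layered, and $|t|=5m+2n\le7m$.

*Yes-instances.* Take a satisfying assignment. Match the words of false literals into rounds 1 and 2, and the words of true literals into rounds 3 and 4. This is possible because each clause has at most two false literals. The one-letter words take the remaining positions. The matching is synchronous and has length $|t|$.

*No-instances.* Let a matching leave $u$ positions of $S$ unmatched. Call $\lambda$ *early* if the last letter of $s_\lambda$ is matched into round 2. Each variable has at most one early literal, so some assignment makes all early literals false.

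Let $C$ be a violated clause. If one of its variables has no early literal, then an occurrence of that variable in $S$ is unmatched. Otherwise, all three literals of $C$ are early. Their three letters $C$ can then use only the two positions in round 1, so one of them is unmatched.

Each unmatched position is blamed by at most five clauses. Hence $u\ge\gamma_0m/5\ge\gamma_0|t|/35$. Now apply Theorem 2.2 with $\eta=\gamma_1:=\gamma_0/70$. ∎

**Construction 3.3.** Let $(S,t)$ be as in Lemma 3.2, let $S$ have $k$ words, and let $\ell:=|t|$. Put $R:=\lceil8\sigma(\sigma+1)k/\gamma_1\rceil$ and $W:=R^\sigma$. Obtain $(S',t')$ by the substitution
$$c\ \mapsto\ \bigl(1^{R^c}2^{R^c}\bigr)^{W/R^c}.$$
The $2W$ positions of this block have *type* $c$. Each displayed factor $1^{R^c}2^{R^c}$ is a *period*, and its two halves are *runs*.

*Proof (of Theorem 3.1).* Since $\sigma$ is constant, the construction takes polynomial time. It preserves balance and yes-instances.

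Suppose that $\operatorname{lcs}(S,t)\le(1-\gamma_1)\ell$, and let a matching of $S'$ and $t'$ leave $u$ positions unmatched on each side. A pair is *up* if its type in $S'$ is smaller than its type in $t'$, and *down* if it is larger. Let $U$ and $D$ count these pairs.

Consider a period of type $c$ in $S'$ that contains an up pair. If only one of its runs has matched positions, then at least half of the period is unmatched. Over all types, such periods contain at most $u$ pairs.

Otherwise, the period is matched both inside and outside some run of $t'$ of type greater than $c$. It thus straddles an end of that run. There are at most $4W\ell/R^{c+1}$ such ends, and each is straddled by at most one period per word. These periods therefore contain at most $8kW\ell/R$ pairs. Summing over $c$ gives
$$U\le u+\frac{\gamma_1W\ell}{\sigma+1}.$$

By balance, the types of all positions have the same sum on both sides. So the type in $S'$ minus the type in $t'$, summed over all pairs, is at most $\sigma u$. This sum is at least $D-\sigma U$. Hence $D\le\sigma(u+U)$.

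By Lemma 1.2(b), at most $2W(1-\gamma_1)\ell$ pairs join equal types. It follows that
$$2\gamma_1W\ell\le u+U+D\le(\sigma+1)(u+U)\le2(\sigma+1)u+\gamma_1W\ell .$$
Thus $u\ge\gamma|t'|$ for $\gamma:=\gamma_1/(4\sigma+4)$. ∎

### 3.2 Gaps for scheduling problems

**Theorem 3.4.** Each of the following problems is NP-hard to approximate within some constant greater than 1:

(i) P2|prec, p_j∈{1,2}|C_max with series-parallel precedence constraints,

(ii) P3|chains, p_j=1, size_j∈{1,2}|C_max,

(iii) J2|pmtn|C_max.

Let $(S,t)$ be as in Theorem 3.1. For (i), we show that the following construction of van Bevern et al. [3] preserves the gap. Part (ii) uses their variant with job sizes.

**Construction 3.5.** Each word $s$ of $S$ becomes a chain of *workers* of lengths $s[1],s[2],\dots$. For each $x\in[|t|]$, there is a *floor job* $z_x$ of length $t[x]$. It precedes two incomparable unit floor jobs, both of which precede $z_{x+1}$ if $x<|t|$. Put $L:=\sum_x(t[x]+1)\le3|t|$.

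*Proof (of Theorem 3.4).* (i) The order is series-parallel. If $\operatorname{lcs}(S,t)=|t|$, run the worker matched to position $x$ in parallel with $z_x$. This gives makespan $L$.

Conversely, take a schedule of makespan $L+\Delta$. We may assume integer starting times. Let $a_x$ be the starting time of $z_x$, and let $a_{|t|+1}:=L+\Delta$. Then $a_{x+1}-a_x\ge t[x]+1$, with equality for all but at most $\Delta$ indices.

If $x\ge2$ and equality holds for both $x-1$ and $x$, call $[a_x,a_x+t[x])$ a *hole*. Floor jobs occupy both machines just before and just after a hole. So a worker that meets a hole lies inside it. At most $2\Delta+1$ indices have no hole.

The floor leaves $\sum_xt[x]+2\Delta$ units of machine time unused. At most $E:=6\Delta+2$ of them lie outside holes, so at most $E$ workers lie outside holes. By balance, at most $E$ holes of length 2 contain no worker of length 2. These holes contain at most $2E$ workers.

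Hence all but at most $3E$ workers fill a hole of exactly their own length. These workers define a matching of $S$ and $t$. In a no-instance, we get $\gamma|t|\le18\Delta+6$, and so $\Delta\ge\gamma L/60$ for all sufficiently large $|t|$.

(ii) Each word $s$ becomes a chain of unit workers of sizes $s[1],s[2],\dots$. The floor is one chain of unit jobs of sizes $3-t[x]$. A yes-instance has makespan $|t|$. With makespan $|t|+\Delta$, at most $E:=3\Delta$ workers run in steps without a floor job. The counting in (i), with sizes in place of lengths, gives $\gamma|t|\le9\Delta$ in a no-instance.

(iii) Each word $s$ of $S$ becomes a job whose $x$th operation has length 1 on machine $s[x]$. The word $t$ becomes a job whose $x$th operation has length 1 on machine $3-t[x]$. Under preemption, consecutive operations on one machine may equally well be merged. A yes-instance has makespan $|t|$.

In a schedule of makespan $|t|+\Delta$, the job of $t$ is idle for time $\Delta$. So at least $|t|-2\Delta$ units of the other jobs are processed in parallel with it. Weight each pair of a position of $S$ and a position of $t$ by the time for which their operations run simultaneously. Such operations use different machines, so the positions have equal letters.

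Let $I_p$ be the open interval from the start to the completion of the operation of $p$. Lemma 1.2(a) gives $\operatorname{lcs}(S,t)\ge|t|-2\Delta$. Thus $\Delta\ge\gamma|t|/2$ in a no-instance. ∎

## 4 The non-preemptive two-machine job shop

This section proves result (1).

**Theorem 4.1.** For every $\varepsilon>0$, J2||C_max is NP-hard to approximate within $2-\varepsilon$, even with polynomially bounded processing times.

We need a much larger gap than Theorem 3.1 provides. Section 4.1 obtains it by allowing a shuffle product on both sides. Section 4.2 turns the two sides into the work of the two machines.

### 4.1 A gap for two shuffle products

**Theorem 4.2.** For every $\varepsilon>0$, there is a fixed alphabet such that, for families $S,T$ over it with $|S|=|T|$, it is NP-hard to distinguish $\operatorname{lcs}(S,T)\ge(1-\varepsilon)|T|$ from $\operatorname{lcs}(S,T)\le\varepsilon|T|$.

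We start from an affine variant of Feige's multi-prover systems [6].

**Lemma 4.3.** For all $r\ge2$ and $\delta>0$, there are constants $d,u$ for which the following problem is NP-hard. We are given variables with values in $\mathbb F_2^d$ and a list $E$ of constraints. Each $e\in E$ has $r$ distinct variables $v_{e,i}$ and $r$ affine maps $\pi_{e,i}\colon\mathbb F_2^d\to\mathbb F_2^u$. Each variable occurs in a bounded number of constraints. We must distinguish two cases.

- *Yes:* For some assignment $f$, the $r$ values $\pi_{e,i}(f(v_{e,i}))$ are all equal for at least a $(1-\delta)$-fraction of the constraints.
- *No:* For every assignment, they are pairwise distinct for at least a $(1-\delta)$-fraction of the constraints.

*Proof.* Consider systems of linear equations over $\mathbb F_2$ with three distinct unknowns per equation and a bounded number of equations per unknown. There is a constant $s<1$ such that, for every $\zeta>0$, it is NP-hard to distinguish whether a $(1-\zeta)$-fraction or at most an $s$-fraction of the equations can be satisfied. This is Håstad's theorem [9] in its bounded-occurrence form; see [11].

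In the associated game, one draws $u$ independent equations and a random unknown from each. The first prover receives the tuple $U$ of equations and names a solution of each. Its possible answers form an affine space, which we identify with $\mathbb F_2^d$ for $d=2u$. The second prover receives the tuple $w$ of unknowns and names a value for each. They win if their answers are consistent.

In the no-case, the value for $u=1$ is at most $1-(1-s)/3$. By Raz's parallel repetition theorem [17], the value for general $u$ is at most $\beta^u$, where $\beta<1$ depends only on $s$. Choose $u$ with $r^2\beta^u\le\delta$, and then $\zeta:=\delta/(ru)$.

Our variables are the pairs $(i,U)$ with $i\in[r]$. To generate a constraint, draw $w$, and then draw $U_1,\dots,U_r$ independently conditioned on $w$. Let $v_{e,i}:=(i,U_i)$, and let $\pi_{e,i}$ extract the values of $w$. For a system of $m$ equations, each outcome has probability $(3m)^{-u}$ times a rational from a fixed finite set. So the distribution is uniform on a list with bounded multiplicities, in which each variable occurs boundedly often.

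In the yes-case, a good assignment satisfies all $ru$ equations of a constraint with probability at least $1-\delta$. In the no-case, fix $f$ and $i\ne i'$. Let the first prover answer $f(i,U)$. Let the second draw $U'$ conditioned on $w$ and answer according to $f(i',U')$. This shows that the $i$th and $i'$th values agree with probability at most $\beta^u$. A union bound completes the proof. ∎

As in [3, 4], the value of a variable will be the offset at which its word is matched. The words of the second family can be interleaved in different orders, and the variables of a constraint will have to agree on one. We use orders obtained by reversing coordinates, as in Beame, Blais, and Huynh-Ngoc [2].

**Construction 4.4.** Given $r\ge2$, take an instance from Lemma 4.3 with $\delta:=r^{-3}$. Put
$$R:=r^2,\qquad Q:=rd,\qquad H:=Q^d,\qquad G:=r^22^d,\qquad A:=[G]^u.$$
The group $\mathbb F_2^u$ acts on $A$: the tuple $g\cdot a$ arises from $a$ by replacing $a_k$ with $G+1-a_k$ whenever $g_k=1$.

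Let $\lambda_{e,i}$ be the linear part of $\pi_{e,i}$. Both maps are applied to integer vectors modulo 2. The family $S$ has a word $s_v$ for each variable $v$, and $T$ has a word $t_a$ for each $a\in A$:
$$s_v:=\prod_{j\in[Q]^d}\ \prod_{(e,i):\,v_{e,i}=v}\ \prod_{a'\in A}\bigl(e,i,\pi_{e,i}(j)\cdot a'\bigr)^R,$$
$$t_a:=\prod_{h\in[Q]^d}\ \prod_{e\in E}\Bigl(\prod_{i=1}^r\bigl(e,i,\lambda_{e,i}(h)\cdot a\bigr)\Bigr)^R.$$
The address of a letter is $e$, and its other two components form the payload. The indices $j$ and $h$ mark rounds.

The instance is $b$-layered for a constant $b$ depending only on $r$, and $|S|=|T|=H\,|E|\,|A|\,rR$. We call the factor of $s_v$ with indices $j,e,a'$ the *run* of *rank* $a'$ for $e$ in round $j$. We call the factor of $t_a$ with indices $h,e$ the *cell* $(a,h,e)$.

**Observation 4.5.**

(i) In round $j$ of $s_{v_{e,i}}$, exactly one run has a letter occurring in the cell $(a,h,e)$. Its rank is $\pi_{e,i}(j+h)\cdot a$.

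(ii) Let $g\ne g'$. If $a\mapsto g\cdot a$ and $a\mapsto g'\cdot a$ induce the same order on $X\subseteq A$, then $|X|\le|A|/G$. Indeed, choose $k$ with $g_k\ne g'_k$. No two elements of $X$ first differ in coordinate $k$, so the earlier coordinates determine it.

**Lemma 4.6.** In the yes-case, $(S,T)$ has a synchronous matching of length at least $(1-2/r)|T|$. In the no-case, $\operatorname{lcs}(S,T)\le7|T|/r$.

*Proof.* *Yes-case.* Regard each $f(v)$ as a vector in $\{0,1\}^d$. Give round $h$ of $t_a$ the date $h\in\mathbb Z^d$, and round $j$ of $s_v$ the date $j-f(v)$. Translation preserves the lexicographic order, so dates increase along each word.

Go through $h\in[Q-1]^d$ in order. For each $h$, go in order through the constraints $e$ whose $r$ values have a common value $g$. For each such $e$, go through $a\in A$ in increasing order of $g\cdot a$. Match the whole cell $(a,h,e)$, from left to right, with the $r$ runs of rank $g\cdot a$ for $e$ in the rounds $h+f(v_{e,i})$ of the words $s_{v_{e,i}}$.

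By Observation 4.5(i), the letters agree. The matching is synchronous and covers a fraction of at least $(1-1/Q)^d(1-\delta)\ge1-2/r$ of $T$.

*No-case.* Fix a matching. Let $J(a,h,v)$ be the set of rounds of $s_v$ that have a pair with round $h$ of $t_a$. For fixed $a$ and $v$, the tuples $(h,j)$ with $j\in J(a,h,v)$ can be listed so that both entries are non-decreasing. Hence
$$\sum_h|J(a,h,v)|\le2H .$$
Call $J(a,h,v)$ *small* if it has at most $r$ elements. We bound the pairs in four steps.

*Step 1: large sets.* Discard the pairs between $s_v$ and round $h$ of $t_a$ whenever $J(a,h,v)$ is not small. For fixed $a$ and $v$, this concerns at most a $2/r$-fraction of the rounds $h$. Each position of $T$ can be matched with only one word $s_v$, and all rounds of $t_a$ have equally many positions for $v$. So we discard at most $2|T|/r$ pairs.

*Step 2: agreeing cells.* Call the cell $(a,h,e)$ *agreeing* if there are $i\ne i'$ and elements $j\in J(a,h,v_{e,i})$ and $j'\in J(a,h,v_{e,i'})$ of small sets such that
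$$\pi_{e,i}(j+h)=\pi_{e,i'}(j'+h).$$
Fix $a$ and $h$. For each $v$ with small nonempty $J(a,h,v)$, choose $j$ from this set independently and uniformly, and put $f(v):=j+h\bmod2$. Assign the other variables arbitrarily.

The constraint of an agreeing cell has two equal values with probability at least $1/r^2$. So at most an $r^2\delta=1/r$ fraction of the cells are agreeing. Discard their pairs, of which there are at most $|T|/r$.

*Step 3: uncrossed visitors.* A *visitor* of the cell $(a,h,e)$ is a tuple $(i,j)$ such that some remaining pair joins the cell to round $j$ of $s_{v_{e,i}}$. A cell has at most $r^2$ visitors. The *span* of a visitor is the convex hull of the times of its pairs in the cell. The visitor is *crossed* if its span meets the span of a visitor $(i',j')$ of the same cell with $i'\ne i$.

List the pairs of the uncrossed visitors of one cell by time, and consider two consecutive entries. If their indices $i$ differ, then the first is the last pair of its visitor. This happens at most $r^2$ times. If their indices agree, then the second lies in a later one of the $R$ repetitions in the cell. This happens at most $R-1$ times.

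The list thus has at most $2R$ entries, while the cell has $rR$ positions. So uncrossed visitors have at most $2|T|/r$ pairs in total.

*Step 4: crossed visitors.* Fix $e$ and $i\ne i'$. The rounds of one word are matched in disjoint time intervals. Hence, over all cells for $e$, there are at most $2H$ choices of $(j,j')$ for which the visitors $(i,j)$ and $(i',j')$ have intersecting spans.

Fix such a choice and a vector $z\in\mathbb F_2^d$. Let $X$ be the set of all $a$ such that these two visitors have intersecting spans in some cell $(a,h,e)$ with $h\equiv z \pmod 2$. For each $a\in X$, choose a time $\theta_a$ in such an intersection. Put
$$g:=\pi_{e,i}(j+z),\qquad g':=\pi_{e,i'}(j'+z).$$
If $X$ is nonempty, then $g\ne g'$ by Step 2.

By Observation 4.5(i), the time $\theta_a$ lies between the first and the last pair of the run of rank $g\cdot a$ for $e$ in round $j$ of $s_{v_{e,i}}$. Runs are matched in order of rank. Thus the times $\theta_a$ are ordered like the elements $g\cdot a$. For the same reason, they are ordered like the elements $g'\cdot a$. Observation 4.5(ii) gives $|X|\le|A|/G$.

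Each $a\in X$ accounts for a single run, of length $R$. Summing over $e$, $(i,i')$, $(j,j')$, and $z$, crossed visitors have at most
$$|E|\cdot r^2\cdot2H\cdot2^d\cdot\frac{|A|}{G}\cdot R=\frac{2|T|}{r}$$
pairs. The four steps together give $7|T|/r$. ∎

*Proof (of Theorem 4.2).* Choose $r\ge8/\varepsilon$, and apply Theorem 2.2 with $\eta:=1/r$ to Construction 4.4. By Lemma 4.6, the two cases have relative values at least $1-2/r$ and at most $8/r$. ∎

### 4.2 From words to jobs

It remains to represent the constantly many letters by frequencies, in the manner of [7, 15].

**Construction 4.7.** Let $S,T$ over $[\sigma]$ be as in Theorem 4.2. Let $n:=|S|=|T|$, and let $k$ be the total number of words. Put $R:=\lceil k/\varepsilon\rceil$ and $W:=R^\sigma$.

Each word becomes one job. In a word of $S$, replace each letter $c$ by $W/R^c$ repetitions of a *long* operation of length $R^c$ on machine 1 followed by a unit operation on machine 2. In a word of $T$, do the same with the machines exchanged.

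*Proof (of Theorem 4.1).* For fixed $\varepsilon$, the alphabet size $\sigma$ is constant. So the number of operations and all processing times are polynomially bounded.

*Yes-instances.* The operations of one letter have total length at most $(1+\varepsilon)W$. Two equal letters from $S$ and $T$ can be processed together in this time, by running their long operations in parallel and their unit operations in parallel.

Follow a matching of length at least $(1-\varepsilon)n$, and process each unmatched letter alone at its place in its word. This takes at most $(1+\varepsilon)n$ such steps. The makespan is at most $(1+\varepsilon)^2nW$.

*No-instances.* Long operations occupy each machine for time $nW$. The makespan is therefore at least $2nW$ minus the time during which two long operations run simultaneously. We bound this time.

Let $o$ be a long operation of length $R^c$. Each job of the other family has at most one long operation overlapping $o$. Otherwise, the unit operation between two of them would run on the machine of $o$ during $o$. So shorter long operations overlap $o$ for time at most $kR^{c-1}\le\varepsilon R^c$. In total, long operations of different lengths overlap for time at most $2\varepsilon nW$.

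For positions $p$ of $S$ and $p'$ of $T$ with equal letters, take as weight the overlap time of their long operations divided by $W$. Let $I_p$ be the open interval from the start of the first to the completion of the last operation of $p$. By Lemma 1.2(a), long operations of equal length overlap for time at most $W\operatorname{lcs}(S,T)\le\varepsilon nW$.

The makespan is thus at least $(2-3\varepsilon)nW$. The ratio $(2-3\varepsilon)/(1+\varepsilon)^2$ between the two cases tends to 2 as $\varepsilon\to0$. ∎

## 5 Conclusion

Unless P = NP, no polynomial-time algorithm for the two-machine job shop beats the trivial ratio 2 by a constant. The constants in Theorem 3.4 are small, and the thresholds for those problems remain to be found. For a fixed number $m\ge3$ of machines, our NP-hardness bound for the job shop is still 2, whereas the trivial ratio is $m$.

Our instances have unbounded partial order width. It would be interesting to know whether P2|prec, p_j∈{1,2}|C_max has a $(1+\varepsilon)$-approximation in $f(w,\varepsilon)\cdot\operatorname{poly}(n)$ time for width $w$, or whether the parameterized hardness shown in [3, 5] also holds with a gap.
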